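# The Price of Ties in Monotone Relabeling and Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data set usually has many optimal monotone relabelings, and experiments on small samples show that the choice among them affects the prediction error. We determine the worst-case size of this effect, for monotone classifiers and for empirical risk minimization in general. Consider n independent, identically distributed examples, a class of VC dimension d ≤ n, and 0-1 loss, possibly with bounded example weights. We prove that the true risks of the best and the worst empirical risk minimizer differ by O(d log(en/d)/n) in expectation. No assumption is made on the noise, so the classical fast rate of noise-free learning governs ties even when the excess risk is of order √(d/n). We also prove that the set of minimizers has expected diameter O(√(d/n)). For unweighted 0-1 loss we give corresponding bounds, in probability, for almost optimal solutions. The bounds for exact minimizers carry over to monotone ordinal classification with a fixed convex loss on a finite partial order of width d. Both are attained, up to constant factors, with two attributes and two classes.**

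## I. Introduction

Minimizing the number of training errors seldom determines a single classifier. Monotone classification is a clear case, since a pair of observations that violates monotonicity can often be repaired equally well at either end. Feelders [8] showed how to compute all optimal monotone relabelings of a data set for a convex loss. In his experiments, on samples of size 50, the prediction error sometimes varied as much between optimal relabelings as between training samples. He therefore recommended averaging over all optimal relabelings, and proposed sampling them when they are too numerous.

This raises a question about every learner that minimizes empirical loss: how much prediction error can depend on the way ties are broken? Call the difference in true risk between the worst and the best minimizer the *spread*. For a class of VC dimension d, uniform convergence bounds the expected spread by O(√(d/n)). If some classifier in the class makes no errors at all, the spread is the risk of the worst consistent classifier, which is O(d log(en/d)/n) [3]. With arbitrary noise the excess risk can be of order √(d/n), and one might expect the same of the spread. The best general improvement that we know of is a small power of n, obtained asymptotically and under an additional hypothesis [5].

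We show that the noise-free bound holds for every distribution. For i.i.d. examples and (weighted) 0-1 loss, the expected spread is O(d log(en/d)/n). Thus an oracle that breaks ties with full knowledge of the distribution gains only this much over an adversary. For unweighted 0-1 loss it follows that one more example changes the risk of any empirical risk minimizer by the same small amount in expectation.

In monotone classification, d is the width of the order on the attribute vectors. For a fixed convex loss and a finite attribute space, the bound covers all monotone classifiers that extend an optimal relabeling. It also covers the 1-nearest neighbour rule and unpruned trees, with an extra term for unobserved attribute vectors. It does not cover arbitrary learners trained on the relabeled data. The bound is informative when n is large compared with d, so it does not conflict with the small-sample findings of [8].

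Section II fixes the notation, and section III proves the bound on the spread. Section IV treats distances between minimizers, stability, and almost optimal solutions. Section V applies the results to ordinal relabeling. Earlier work is discussed in section VI, matching lower bounds are given in section VII, and section VIII concludes.

## II. Preliminaries

Let $D=(Z_1,\dots,Z_n)$ be independent examples with a common distribution, and let $Z$ be a further such example. Each hypothesis $h$ in a class $\mathcal H$ has a measurable *error set* $A_h$, consisting of the examples that it gets wrong. An error on $z$ costs $q(z)\in[0,1]$. We call this *weighted 0-1 loss*, and *0-1 loss* if $q\equiv1$. The empirical loss and the risk are

$$L_D(h)=\sum_{i=1}^n q(Z_i)\mathbf 1[Z_i\in A_h],\qquad R(h)=\mathbb E\,q(Z)\mathbf 1[Z\in A_h].$$

We remove examples of weight zero from all error sets, which changes no loss. The distance between two hypotheses is

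$$\rho(h,h')=\mathbb E\,q(Z)\mathbf 1[Z\in A_h\triangle A_{h'}].$$

For binary classifiers with 0-1 loss, this is the probability that they disagree.

For an integer $t\ge0$, let $M_t=\{h: L_D(h)\le\min L_D+t\}$. In particular, $M_0$ is the set of empirical risk minimizers. For $M\subseteq\mathcal H$ put

$$\operatorname{spread}(M)=\sup_{h,h'\in M}\big(R(h)-R(h')\big),\qquad \operatorname{diam}(M)=\sup_{h,h'\in M}\rho(h,h').$$

To avoid measurability questions, $\mathcal H$ is countable throughout. In proofs we may then take it to be finite. Indeed, along an increasing sequence of finite subclasses that exhausts $\mathcal H$, the minimum of $L_D$ is eventually the minimum over $\mathcal H$. Hence the spread and diameter of $M_t$ converge to their values for $\mathcal H$, and Fatou's lemma applies.

The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line. Logarithms are natural. Let $N$ be the number of distinct sets $\{i\le 2n:Z_i\in A_h\}$ on $2n$ independent examples, and define

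$$\Lambda_n=\mathbb E\log(2\sqrt n\,N).$$

By the VC dimension of $\mathcal H$ we mean that of its error sets. If it is at most $d$, with $1\le d\le n$, then

$$\Lambda_n\le Cd\log\frac{en}{d},\qquad \gamma_n:=\mathbb E\sup_h\Big|R(h)-\frac{L_D(h)}n\Big|\le C\sqrt{\frac dn}. \tag{1}$$

The first inequality follows from Sauer's bound $N\le(2en/d)^d$. The second is the standard uniform convergence bound [6, Ch. 3], with the weights handled by the contraction principle.

We also need the level-one inequality for the Boolean cube (see [22]). For a subset $T$ of $\Omega=\{1,\dots,2n\}$, let $\sigma(T)\in\{-1,1\}^\Omega$ equal $1$ on $T$ and $-1$ elsewhere.

**Proposition 1.** *If $m$ is the average of $\sigma(T)$ over a nonempty family $\mathcal T$ of subsets of $\Omega$, then $\|m\|_2^2\le2\log(4^n/|\mathcal T|)$.*

*Proof:* By Jensen's inequality and $\cosh x\le e^{x^2/2}$,

$$e^{\|m\|_2^2}\le\frac1{|\mathcal T|}\sum_{T\in\mathcal T}e^{m\cdot\sigma(T)}\le\frac{4^n}{|\mathcal T|}\,e^{\|m\|_2^2/2}.\qquad\square$$

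## III. A New Bound on the Spread

We begin with an example. Suppose there are just the two constant classifiers, the two labels have probabilities $\frac12\pm\varepsilon$, and $n$ is even. The risks differ by $2\varepsilon$, and a tie has probability at most $e^{-2n\varepsilon^2}/\sqrt n$. The product is at most $1/n$ for every $\varepsilon$.

A union bound over pairs would multiply this by the number of pairs. We instead condition on the winning hypothesis, and ask how this changes the probability that each example belongs to the training set. This one vector of biases controls two things: how much better a tied rival can be, and how often a tied rival can differ from the winner. Its length is controlled by Proposition 1.

### A. A finite problem

Fix $2n$ examples, indexed by $\Omega$, and regard each $A_h$ as a subset of $\Omega$. Let $N$ be the number of distinct such subsets, and put $\Lambda=\log(2\sqrt n\,N)$. Write

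$$q(T)=\sum_{z\in T}q(z),\qquad \langle f,g\rangle=\sum_{z\in\Omega}q(z)f(z)g(z).$$

For use in section IV we allow a fixed penalty $a:\mathcal H\to\mathbb R$. Theorem 1 needs only $a=0$.

Fix a linear order on the finite class $\mathcal H$. The *winner* on a set $T\subseteq\Omega$ of any size is the first minimizer of $q(T\cap A_h)+a(h)$. Among hypotheses with the same error set in $\Omega$, at most one ever wins. So there are at most $N$ winners.

Let $S$ be a uniformly random $n$-subset of $\Omega$. Let $h$ be the winner on $S$, and let $h'$ be the last minimizer on $S$. Write $A=A_h$, $A'=A_{h'}$, and

$$\Delta=q(A\setminus S)-q(A'\setminus S),\qquad \alpha=|a(h)-a(h')|.$$

Thus $\Delta$ is the difference in loss on the held-out examples. Since $h$ and $h'$ are tied,

$$q(S\cap A)-q(S\cap A')=a(h')-a(h). \tag{2}$$

Define

$$J=\big((A'\setminus A)\cap S\big)\cup\big((A\setminus A')\setminus S\big).$$

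Changing the membership in $S$ of any single element of $J$ makes $h'$ strictly better than $h$.

Let $\mathbb P_h$ and $\mathbb E_h$ refer to conditioning on the winner being $h$, and put

$$u_h(z)=\mathbb P_h(z\in A\triangle A'),\qquad s_h(z)=\mathbb P_h(z\in J).$$

Clearly $0\le s_h\le u_h\le1$. Finally, let $K_j$ be the family of $j$-subsets on which $h$ wins, and let $I_h=\log(4^n/|K_n|)$.

**Proposition 2.** *For every $h$ with $K_n\neq\varnothing$ there is a vector $g_h\ge0$ such that $\langle g_h,g_h\rangle\le18I_h+9$ and*

$$\mathbb E_h\Delta\le\langle u_h,g_h\rangle+\mathbb E_h\alpha, \tag{3}$$

$$\langle s_h,s_h\rangle\le3\langle u_h,g_h\rangle+2\,\mathbb E_h\alpha. \tag{4}$$

*Proof:* We drop the subscript $h$ from $u,s,g,I$. Let $m,m_-,m_+$ be the averages of $\sigma(T)$ over $K_n,K_{n-1},K_{n+1}$, where an empty family has average zero. Put

$$r_\pm=\frac{|K_{n\pm1}|}{|K_n|},\qquad \bar r_\pm=\min(r_\pm,1),\qquad\kappa_\pm=\frac{1-\bar r_\pm}2,$$

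and define, coordinate by coordinate,

$$g=|m|+\bar r_-|m_-|+\bar r_+|m_+|.$$

We have $2r^2\log(1/r)\le1$ for $0<r\le1$. By Proposition 1, each of the three terms of $g$ therefore has squared Euclidean norm at most $2I+1$. Since $q\le1$, it follows that $\langle g,g\rangle\le 9(2I+1)$.

To prove (3), fix $S\in K_n$ and its last minimizer $h'$. Because $h$ wins on every $T\in K_n$, equation (2) gives

$$q(T\cap A)-q(T\cap A')\le a(h')-a(h)=q(S\cap A)-q(S\cap A').$$

Average over $T\in K_n$. An element $z$ lies in a fraction $(1+m(z))/2$ of these sets, so

$$q(A)-q(A')\le\sum_{z\in A\triangle A'}q(z)|m(z)|+2\big(q(S\cap A)-q(S\cap A')\big).$$

Subtracting $q(S\cap A)-q(S\cap A')$ and using (2) gives $\Delta\le\sum_{z\in A\triangle A'}q(z)g(z)+\alpha$. Averaging over $S\in K_n$ proves (3).

For (4) we use the following property of the winner. If $h$ wins on $T$, it still wins after an element outside $A$ is added, and it still wins after an element of $A$ is removed. Neither operation improves any other hypothesis relative to $h$.

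First compare the sets of sizes $n$ and $n-1$. Define

$$y_-(z)=\frac{|\{T\in K_n:z\in T\}|-|\{T\in K_{n-1}:z\notin T\}|}{|K_n|}=\frac{1+m(z)}2-r_-\frac{1-m_-(z)}2 .$$

Replacing $r_-$ by $\bar r_-$ can only increase the right side. Hence $y_-\le\kappa_-+g$.

If $z\notin A$, adding $z$ maps the second family in the numerator injectively into the first. A set $S\in K_n$ with $z\in J$ belongs to the first family. It is not in the image, because $h$ does not win on $S\setminus\{z\}$. Therefore $s(z)\le y_-(z)$.

If $z\in A$, removing $z$ maps the first family injectively into the second, so $y_-(z)\le0$. When $r_-<1$ this gives $\kappa_-\le g(z)$, and otherwise $\kappa_-=0$. We have shown

$$s\le\kappa_-+g\ \text{ outside }A,\qquad\kappa_-\le g\ \text{ on }A. \tag{5}$$

Next compare the sizes $n$ and $n+1$, using

$$y_+(z)=\frac{|\{T\in K_n:z\notin T\}|-|\{T\in K_{n+1}:z\in T\}|}{|K_n|}=\frac{1-m(z)}2-r_+\frac{1+m_+(z)}2 .$$

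If $z\in A$, removing $z$ maps the second family injectively into the first, and the image misses every $S$ with $z\in J$. So $s(z)\le y_+(z)$. If $z\notin A$, adding $z$ maps the first family injectively into the second, so $y_+(z)\le0$. As before,

$$s\le\kappa_++g\ \text{ on }A,\qquad\kappa_+\le g\ \text{ outside }A. \tag{6}$$

By (2), $q(J\setminus A)\le q(A\setminus A')+\alpha$. Using both parts of (5), and $s\le u$, we obtain

$$\begin{aligned}\sum_{z\notin A}q s^2&\le\kappa_-\,\mathbb E_h\,q(J\setminus A)+\sum_{z\notin A}qug\\&\le\kappa_-\sum_{z\in A}qu+\mathbb E_h\alpha+\sum_{z\notin A}qug\ \le\ \langle u,g\rangle+\mathbb E_h\alpha .\end{aligned}$$

By the definition of $\Delta$, $q(J\cap A)\le q(A'\setminus A)+\Delta$. Using (6) and then (3), we obtain

$$\sum_{z\in A}qs^2\le\kappa_+\sum_{z\notin A}qu+\kappa_+\mathbb E_h\Delta+\sum_{z\in A}qug\le2\langle u,g\rangle+\mathbb E_h\alpha .$$

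The sum of the last two bounds is (4). □

For a fixed pair of hypotheses, $J$ is roughly a random half of $A\triangle A'$. The next proposition uses this to bound $u_h$ in terms of $s_h$. In the expectations below, $h$ is the random winner on $S$.

**Proposition 3.** $\ \mathbb E\langle u_h,u_h\rangle\le16\,\mathbb E\langle s_h,s_h\rangle+16\Lambda$.

*Proof:* Fix a possible winner $h$ and any error set $A'$. For any $S\subseteq\Omega$, define $J$ from $A_h$, $A'$ and $S$ as above, and put

$$V_{h,A'}(S)=\frac14\sum_{z\in A_h\triangle A'}q(z)u_h(z)-\sum_{z\in J}q(z)u_h(z).$$

Suppose first that $S$ is uniform over *all* subsets of $\Omega$. Then the elements of $A_h\triangle A'$ belong to $J$ independently, each with probability $1/2$. Since $(1+e^{-x})/2\le e^{-x/4}$ on $[0,1]$, we have $\mathbb E\,e^{V_{h,A'}}\le1$.

For a uniform $n$-subset, this expectation is therefore at most $4^n/\binom{2n}n\le2\sqrt n$. There are at most $N^2$ pairs $(h,A')$, so Jensen's inequality gives

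$$\mathbb E\max_{h,A'}V_{h,A'}(S)\le\log(2\sqrt n\,N^2)\le2\Lambda .$$

Evaluate $V$ at the pair selected by $S$, and condition on the winner. This gives

$$\tfrac14\mathbb E\langle u_h,u_h\rangle-\mathbb E\langle u_h,s_h\rangle\le2\Lambda .$$

The claim follows from $\langle u,s\rangle\le\frac18\langle u,u\rangle+2\langle s,s\rangle$. □

**Proposition 4.** $\ \mathbb E\Delta\le2000\Lambda+2\,\mathbb E\alpha$.

*Proof:* The quantity $\mathbb E I_h$ is the entropy of the winner plus $\log\big(4^n/\binom{2n}n\big)$, and so is at most $\Lambda$. Since $\Lambda\ge\frac12$, we get $\mathbb E\langle g_h,g_h\rangle\le36\Lambda$.

Put $X=\mathbb E\langle u_h,g_h\rangle$. By Proposition 3 and (4),

$$\mathbb E\langle u_h,u_h\rangle\le48X+32\,\mathbb E\alpha+16\Lambda .$$

Consequently

$$X\le\tfrac1{96}\mathbb E\langle u_h,u_h\rangle+24\,\mathbb E\langle g_h,g_h\rangle\le\tfrac12X+\tfrac13\mathbb E\alpha+865\Lambda .$$

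Hence $X\le1730\Lambda+\frac23\mathbb E\alpha$, and (3) completes the proof. □

### B. From held-out loss to risk

**Theorem 1.** *For weighted 0-1 loss and every distribution,*

$$\mathbb E\operatorname{spread}(M_0)\le\frac{2000\,\Lambda_n}n .$$

*In particular, if the VC dimension is at most $d$, with $1\le d\le n$, then*

$$\mathbb E\operatorname{spread}(M_0)\le C\,\frac dn\log\frac{en}d .$$

*Proof:* Order $\mathcal H$ by decreasing risk. Draw $2n$ independent examples and an independent uniform $n$-subset $S$, and let $D$ consist of the examples indexed by $S$.

The first and last minimizers $h,h'$ of $L_D+a$ have the largest and the smallest risk among all its minimizers. They depend only on $D$, and the other $n$ examples are independent of $D$. Hence $\mathbb E\Delta=n\,\mathbb E[R(h)-R(h')]$. Applying Proposition 4 conditionally on the $2n$ examples gives

$$n\,\mathbb E[R(h)-R(h')]\le2000\Lambda_n+2\,\mathbb E|a(h)-a(h')| . \tag{7}$$

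Take $a=0$, and use (1) for the second statement. □

The order by risk is used only in the proof. The theorem applies to every tie-breaking rule, including randomized rules and rules that know the distribution.

## IV. Distances and Almost Optimal Solutions

Minimizers also make their errors on nearly the same examples. Let $\mu_n=\mathbb E\min L_D$ for a sample of size $n$. It is well known that $\mu_n/n$ is nondecreasing [15]. The mean loss on $n+1$ examples is the average of the mean losses on its $n$-subsets, and a minimum of averages is at least the average of the minima. Thus

$$\mu_{n+s}-\mu_n\ge s\mu_n/n\qquad(s\ge1). \tag{8}$$

**Theorem 2.** *For weighted 0-1 loss and every distribution, $\mathbb E\operatorname{diam}(M_0)\le2\gamma_n$. This is at most $C\sqrt{d/n}$ if the VC dimension is at most $d$, with $1\le d\le n$.*

*Proof:* Let $h,h'\in M_0$ be at maximum distance. When one example is added, the minimum loss increases by at most the smaller of their two losses on it. Using $\min(x,y)=(x+y-|x-y|)/2$ and (8), we get

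$$\frac{\mu_n}n\le\mu_{n+1}-\mu_n\le\tfrac12\mathbb E\big[R(h)+R(h')-\rho(h,h')\big].$$

Both $\mathbb ER(h)$ and $\mathbb ER(h')$ are at most $\mu_n/n+\gamma_n$. Rearranging proves the claim. □

For the rest of this section the loss is unweighted.

**Proposition 5.** *Let $F$ and $F'$ be functions from $\mathcal H$ to the nonnegative integers, such that $F'-F$ takes values in $\{0,1\}$. Then they have a common minimizer.*

*Proof:* If their minima are equal, every minimizer of $F'$ minimizes $F$. Otherwise the minima differ by one, and every minimizer of $F$ minimizes $F'$. □

**Corollary 1.** *Assume 0-1 loss and VC dimension at most $d$, with $1\le d\le n$. Let $h_n$ and $h_{n+1}$ be any empirical risk minimizers for the first $n$ and $n+1$ examples. Then*

$$\mathbb E|R(h_{n+1})-R(h_n)|\le C\,\frac dn\log\frac{en}d,\qquad\mathbb E\rho(h_n,h_{n+1})\le C\sqrt{\frac dn}.$$

*Proof:* By Proposition 5 the two samples have a common minimizer. Compare $h_n$ and $h_{n+1}$ with it, using Theorems 1 and 2. □

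The results do not depend on the ties being exact.

**Theorem 3.** *Assume 0-1 loss and VC dimension at most $d$, with $1\le d\le n$. For every distribution, every integer $t\ge0$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\operatorname{spread}(M_t)\le\frac{C(t+1)}\delta\cdot\frac dn\log\frac{en}d,\qquad\operatorname{diam}(M_t)\le\frac{C(t+1)}\delta\sqrt{\frac dn}.$$

*Proof:* Let $h_0$ be the first minimizer of $L_D$. For the spread, it suffices to show that for all $x>0$

$$\mathbb P\big(\operatorname{spread}(M_t)\ge2x\big)\le\frac{C(t+1)\Lambda_n}{nx}. \tag{9}$$

Put $T=2(t+1)$. We may assume $x\ge8T/n$, since otherwise (9) is trivial.

Independently of $D$, assign independent fair values in $\{0,1\}$ to the integer multiples of $x/2$. Let $\varphi:\mathbb R\to[0,1]$ interpolate them linearly, so that $\varphi$ is $(2/x)$-Lipschitz. For $j=0,\dots,T$, define the penalty

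$$a_j(h)=\lfloor j\varphi(R(h))\rfloor ,$$

and let $\beta_j$ be the spread of the minimizers of $L_D+a_j$. The penalties of two such minimizers differ by at most $1+2T\beta_j/x$. Applying (7) conditionally on $\varphi$ gives

$$n\,\mathbb E\beta_j\le2000\Lambda_n+2+\frac{4T}x\mathbb E\beta_j .$$

Since $4T/x\le n/2$, we get $\mathbb E\beta_j\le C\Lambda_n/n$.

By Proposition 5, consecutive penalized problems have a common minimizer. The first minimizer $h_T$ of $L_D+a_T$ therefore satisfies

$$\mathbb E|R(h_T)-R(h_0)|\le\sum_{j=0}^T\mathbb E\beta_j\le\frac{C(t+1)\Lambda_n}n. \tag{10}$$

Suppose now that $\operatorname{spread}(M_t)\ge2x$. Then some $f\in M_t$ has $|R(f)-R(h_0)|\ge x$. The half-open grid intervals containing these two risks have no common endpoint. So, given $D$, with probability at least $1/16$ we have $\varphi(R(h_0))=1$ and $\varphi(R(f))=0$.

In that case $L_D(h_T)+a_T(h_T)\le L_D(f)\le\min L_D+t$. Hence $a_T(h_T)\le t$, which gives $\varphi(R(h_T))<\frac12$ and $|R(h_T)-R(h_0)|\ge x/4$. The left side of (10) is thus at least $x/64$ times the probability in (9). This proves (9).

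For the diameter we may assume $t\le\sqrt n$, since otherwise the claim is trivial. Let $f\in M_t$ be farthest from $h_0$, and put $\rho=\rho(h_0,f)$ and $\eta=R(f)-R(h_0)$. Then

$$\operatorname{diam}(M_t)\le2\rho,\qquad|\eta|\le\rho,\qquad\mathbb E|\eta|\le2\gamma_n+t/n\le C\sqrt{d/n}.$$

Fix $x\in(0,1]$ and draw a further sample $D'$ of size $s=\lceil288(t+1)^2/x\rceil$. Let $Y=L_{D'}(h_0)-L_{D'}(f)$. Taking the better of $h_0$ and $f$ shows that

$$\min(L_D+L_{D'})\le\min L_D+L_{D'}(h_0)-(Y-t)_+ .$$

By (8), it follows that $\mathbb E(Y-t)_+\le s\gamma_n$.

Let $G$ be the event that $\rho\ge x$ and $|\eta|\le\frac12$. Given $D$, the variable $Y+s\eta$ is a sum of independent centered terms bounded by $2$. On $G$ its variance is

$$v=s(\rho-\eta^2)\ge sx/2\ge144(t+1)^2 ,$$

and its fourth moment is at most $3v^2+4v\le7v^2$. Hölder's inequality gives

$$\mathbb E[(Y+s\eta)_+\mid D]\ge\frac{\sqrt v}{2\sqrt7}\ge2(t+1).$$

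Thus $\mathbb E[(Y-t)_+\mid D]+s|\eta|\ge t+1$ on $G$. Consequently

$$\mathbb P(\rho\ge x)\le2\,\mathbb E|\eta|+\frac{s(\gamma_n+\mathbb E|\eta|)}{t+1}\le\frac{C(t+1)}x\sqrt{\frac dn}.$$

Choose $x$ here and in (9) so that each failure probability is at most $\delta/2$. If this requires $x>1$ here, the diameter bound is trivial. □

The factor $1/\delta$ cannot be replaced by $\log(1/\delta)$. In the example of section III with $\varepsilon=1/\sqrt n$, a tie has probability of order $1/\sqrt n$, and it gives spread $2/\sqrt n$ and diameter $1$.

## V. All Optimal Relabelings

Let $(\mathcal X,\preceq)$ be a finite partially ordered set of possible attribute vectors. Its *width* $d$ is the largest number of pairwise incomparable elements. Examples are pairs $(\mathbf x,y)$ with $y\in\{1,\dots,k\}$, drawn independently from any distribution. We do not assume that this distribution is monotone in any sense.

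As in [8], $H(\ell,j)$ is the loss for assigning class $\ell$ to an observation of class $j$. Convexity of $H$ means that

$$w(\ell,j)=H(\ell+1,j)-H(\ell,j)$$

is nondecreasing in $\ell$. Let $B>0$ be an upper bound on $|w|$.

Call a monotone map $c:\mathcal X\to\{1,\dots,k\}$ *optimal* if it minimizes $\sum_iH(c(\mathbf x_i),y_i)$. Every monotone labeling of the sample extends monotonically to $\mathcal X$. So the optimal classifiers are exactly the monotone extensions of the optimal relabelings. The prediction error of $c$ is its expected loss on a new example. Let $[y_i^{\min},y_i^{\max}]$ be the range of labels that observation $i$ receives in optimal relabelings. These are the intervals computed in [8].

We use the following form of the known threshold decomposition [8], [10].

**Proposition 6.** *If $H$ is convex and $c$ is optimal, then for each $\ell<k$ the set $\{c>\ell\}$ minimizes*

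$$W_\ell(U)=\sum_iw(\ell,y_i)\mathbf 1[\mathbf x_i\in U]$$

*over the upper sets $U$ of $\mathcal X$.*

*Proof:* Up to a constant, the empirical loss of $c$ is $\sum_\ell W_\ell(\{c>\ell\})$. Choose a minimizer $U_\ell$ of each $W_\ell$, and put $\tilde c=1+\sum_\ell\mathbf 1_{U_\ell}$. This map is monotone. For each $j$ and $r$, the first $r$ of the weights $w(\ell,j)$ are the $r$ smallest. Hence

$$\sum_\ell W_\ell(\{\tilde c>\ell\})\le\sum_\ell W_\ell(U_\ell).$$

An optimal $c$ does at least as well as $\tilde c$, so it attains the minimum in every term. □

**Theorem 4.** *Let $H$ be convex, let $\mathcal X$ be finite of width $d\le n$, and let the distribution be arbitrary. The expected difference between the largest and the smallest prediction error of an optimal monotone classifier is at most*

$$CB(k-1)\,\frac dn\log\frac{en}d . \tag{11}$$

*If moreover $|w|\ge b>0$, as holds for absolute and squared error, then*

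$$\mathbb E\,\frac1n\sum_{i=1}^n\big(y_i^{\max}-y_i^{\min}\big)\le C\,\frac Bb\,(k-1)\sqrt{\frac dn}. \tag{12}$$

*Proof:* Fix $\ell$ and take the upper sets as hypotheses. Give $(\mathbf x,y)$ the weight $|w(\ell,y)|/B$. Say that $U$ errs on this example if $w(\ell,y)>0$ and $\mathbf x\in U$, or if $w(\ell,y)<0$ and $\mathbf x\notin U$.

The resulting weighted 0-1 loss equals $w(\ell,y)\mathbf 1[\mathbf x\in U]/B$ plus a term that does not depend on $U$. Upper sets shatter only antichains, so the VC dimension is at most $d$.

By Proposition 6, the level sets of an optimal classifier are empirical risk minimizers for these $k-1$ problems. Its prediction error is a constant plus $B$ times the sum of their risks. Theorem 1 now gives (11).

The pointwise minimum and maximum of two optimal classifiers are monotone, and their losses have the same sum as the original two. So both are optimal. Hence there are a smallest and a largest optimal classifier, and they assign the labels $y_i^{\min}$ and $y_i^{\max}$. Let $U_\ell^-\subseteq U_\ell^+$ be their level sets.

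By Theorem 2, the expected probability of $U_\ell^+\setminus U_\ell^-$ is at most $C(B/b)\sqrt{d/n}$. By uniform convergence over upper sets, its empirical frequency differs from its probability by at most $C\sqrt{d/n}$ in expectation. Summing over $\ell$ gives (12). □

The bound (11), with $B=1$, also holds for 0-1 loss with $k$ classes, which is not convex. A monotone classifier is determined by its $k-1$ level sets, so $\log N\le(k-1)d\log(2en/d)$, and Theorem 1 applies directly.

Consider also a learner that reproduces its training labels at the observed attribute vectors, such as the 1-nearest neighbour rule or an unpruned tree. Its output need not be monotone. It can, however, differ from a monotone extension of the relabeling only at unobserved vectors. These have expected total probability at most $|\mathcal X|/(en)$, because $p(1-p)^n\le1/(en)$. For such a learner, the expected range of prediction errors over all optimal relabelings is therefore at most (11) plus $B(k-1)|\mathcal X|/n$.

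## VI. Related Work

Kotlowski and Slowinski [12] compute the extreme optimal relabelings for linear losses, and Feelders [8] does so for convex losses. Stout [21] selects among optimal relabelings for 0-1 loss by means of secondary objectives. Duivesteijn and Feelders [7] build a monotone nearest neighbour classifier on a relabeled sample. These papers are algorithmic and experimental. The question studied here comes from the variation between relabelings that was measured in [8]. Marx et al. [16] measure disagreement between almost optimal linear classifiers, under the name predictive multiplicity.

The closest theoretical work is that of Caponnetto and Rakhlin [5]. For Donsker classes they prove that the diameter of $M_t$ tends to zero in probability when $t=o(\sqrt n)$. Under entropy and strong approximation assumptions they obtain a polynomial rate, and they deduce that the spread decays strictly faster than $n^{-1/2}$. Their setting allows real-valued losses, which ours does not. For 0-1 loss on VC classes, Theorems 1–3 need no strong approximation assumption and hold for every distribution and every $n\ge d$. For exact minimizers they give the optimal dependence on both $n$ and $d$.

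Kutin and Niyogi [13] study the stability of empirical risk minimization, including the obstacle posed by several hypotheses of minimum risk. Loog et al. [14] show that its expected risk can increase when an example is added. Corollary 1 bounds the size of such an increase for 0-1 loss.

When some hypothesis has risk zero, Theorem 1 reduces to the expectation form of the bound of Blumer et al. [3]. The logarithm is known to be necessary in that case [1]. Fast rates in the presence of noise are usually derived from margin conditions, as in Massart and Nédélec [17] and, for very large classes of sets, Han [9]. Those results bound the excess risk, and hence the spread. Theorem 1 also applies when no fast rate for the excess risk is available.

Several ingredients of our proof are standard. The double sample is due to Vapnik and Chervonenkis [23]. Measuring what the output reveals about the split underlies the work of Steinke and Zakynthinou [20]. The identity between pivotal probabilities and biases for monotone events is basic in the analysis of Boolean functions [4], [22], and Kane [11] uses it to bound the boundary of an intersection of halfspaces. Isolation and winner-gap lemmas [18], [2] bound the probability of ties under random weights from a large or continuous range. In our setting ties may be almost certain. The new step is to bound both the advantage of a tied rival and the probability of its disagreements by the same bias vector, as in (3) and (4).

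## VII. Lower Bounds

We show that neither bound in Theorem 4 can be improved in its dependence on $n$ and $d$. The first example also shows that Theorem 1 is sharp. In it the logarithm arises from ties at all length scales, and it is present even for a single chain.

**Theorem 5.** *Consider two attributes, two classes and 0-1 loss, and let $n\ge2$.*

1) *For $1\le d\le n$ there is a distribution on a finite order of width $d$ for which the optimal monotone classifiers have expected spread at least $c_0(d/n)\log(en/d)$.*

2) *For $2\le d\le n$ there is a distribution on a finite order of width $d$ for which both $\mathbb E\operatorname{diam}(M_0)$ and the left side of (12) are at least $c_0\sqrt{d/n}$.*

*Proof:* We use three facts about sums with random signs.

(a) If $r\ge1$ real numbers are put in uniformly random order and given independent fair signs, then all partial sums are nonnegative with probability at least $\binom{2r}r4^{-r}\ge1/(2\sqrt r)$. Sparre Andersen's theorem [19] gives the value $\binom{2r}r4^{-r}$ when no nonempty signed subsum vanishes. The general case follows by a small perturbation.

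(b) A sequence with sum zero has a cyclic shift whose partial sums are all nonnegative.

(c) A sum of $r\ge1$ independent fair signs equals $v$ with probability at least $c_0/\sqrt r$, provided that $v\equiv r\pmod 2$ and $|v|\le\min(r,2\sqrt r)$.

*Part 1.* Let $M=\lceil16n/d\rceil$. Take the points $(rM+s,\,-rM+s)$ for $1\le r\le d$ and $1\le s\le M$. They form $d$ mutually incomparable chains. Give each point probability $\theta=1/(dM)$, so that $1/17\le n\theta\le1/16$. Give each point a fixed label, chosen by an independent fair coin. It suffices to prove the bound on average over these choices.

The chains are optimized separately, so their spreads add. Consider one chain. Let $n_s$ count the observations at its $s$th point, and let $\varepsilon_s$ be $1$ if that point has class 2 and $-1$ otherwise. Up to additive constants, assigning class 1 to exactly the first $i$ points has empirical loss and risk

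$$F_i=\sum_{s\le i}\varepsilon_sn_s\qquad\text{and}\qquad\theta\sum_{s\le i}\varepsilon_s .$$

Fix $1\le i<j\le M-1$ with $m=j-i\le M/4$. We bound from below the probability that $i$ and $j$ are the first and last minimizers of $F$. Call the points $i+1,\dots,j$ the middle block. Let $Q$ be the number of observations in it, and let $Y$ be the number of ordered pairs of these observations that share a point.

We have $n_i=n_{j+1}=1$ with probability $n(n-1)\theta^2(1-2\theta)^{n-2}\ge c_0$. Given this, $Q$ is binomial with mean at most $m/16$ and success probability at most $1/2$. So $Q$ is even with probability at least $1/2$, and exceeds $m/4$ with probability at most $1/4$. Given a value $Q\le m/4$, the mean of $Y$ is at most $Q/4$. Hence the event

$$n_i=n_{j+1}=1,\qquad Q\text{ even},\qquad Q\le m/4,\qquad Y\le Q/2 \tag{13}$$

has probability at least $c_0$.

Fix counts that satisfy (13). We claim that $F_j=F_i$ with probability at least $c_0/\sqrt m$. This is clear if $Q=0$. Otherwise let $r$ be the number of middle points observed exactly once, so that $r\ge Q-Y\ge Q/2$. Let $V$ be the contribution of the other middle points to $F_j-F_i$. Then

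$$|V|\le r,\qquad V\equiv r\pmod2,\qquad\mathbb EV^2\le2Y\le2r .$$

Chebyshev's inequality and (c) prove the claim.

Now condition on (13) and on the multisets of counts in three blocks: the points before $i$, the middle block, and the points after $j+1$. The blocks are in independent uniformly random orders and have independent signs. The following events are therefore independent.

- $F_s\ge F_i=F_j$ for all $i\le s\le j$. By the claim and (b), this has probability at least $c_0m^{-3/2}$.
- $\varepsilon_i=-1$ and $\varepsilon_{j+1}=1$. This has probability $1/4$.
- $F_s\ge F_{i-1}$ for all $s<i$, and $F_s\ge F_{j+1}$ for all $s>j$. By (a), this has probability at least $1/(4M)$.

Let $E_{ij}$ be the intersection of these events with (13). Its probability is at least $c_0/(Mm^{3/2})$. On $E_{ij}$ the first and last minimizers are $i$ and $j$, so the events $E_{ij}$ are disjoint.

On $E_{ij}$, at least $3m/4$ middle points are unobserved. Given the sample, their signs are still independent and fair. The conditional expectation of $\theta\,|\sum_{i<s\le j}\varepsilon_s|$ is therefore at least $c_0\theta\sqrt m$.

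For each $m\le M/4$ there are at least $M/2$ choices of $i$. Summing over these and over the $d$ chains, the expected spread is at least

$$c_0\,d\theta\sum_{m\le M/4}\frac1m\ \ge\ c_0\frac{\log M}M\ \ge\ c_0\,\frac dn\log\frac{en}d .$$

*Part 2.* Take $d$ incomparable points of equal probability, and label every observation by an independent fair coin. Both labels are optimal at a point exactly when they were observed there equally often.

The number of observations at a given point is even with probability at least $1/2$, and it exceeds $10n/d$ with probability at most $1/10$. By (c), the point is tied with probability at least $c_0\sqrt{d/n}$. This proves the bound on the diameter.

For a given observation, the number of other observations at the same point is odd with probability

$$\tfrac12\big(1-(1-2/d)^{n-1}\big)\ge\tfrac12(1-e^{-1})>0.3 .$$

This number also exceeds $10n/d$ with probability at most $1/10$. By (c), the observation has interval $[1,2]$ with probability at least $c_0\sqrt{d/n}$. □

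## VIII. Conclusion

For weighted 0-1 loss and VC dimension $d\le n$, the worst-case expected price of breaking ties badly is of order $(d/n)\log(en/d)$, with or without noise. Tied solutions may disagree on an expected fraction $\sqrt{d/n}$ of the examples, but these disagreements largely cancel in the risk. For monotone classifiers with a fixed convex loss on a finite order, the same upper bound holds with $d$ equal to the width. When the sample is large compared with the width, any one optimal classifier therefore has, in expectation, nearly the same prediction error as the average over all of them.

We have not optimized the constants, and they are too large to give numerical guidance for small samples. Our proof uses the fact that the loss on each example takes two values, or decomposes into problems for which it does. We do not know whether Theorem 1 holds for arbitrary bounded losses. It also remains open whether a similar rate holds for pruned trees, or for nearest neighbour rules with several neighbours, trained on relabeled data.
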